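\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\g}{\bm{g}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\m}{\bm{m}}
\newcommand{\zero}{\bm{0}}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}

\title{\textbf{The type II error of empirical phi-divergence tests in the logistic regression model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the power of an empirical phi-divergence test for logistic regression tends to one at a fixed alternative. The answer depends on the largest factor $v$ by which the test can inflate the weight of one observation and still accept. Let $K$ be the optimal (Hodges--Lehmann) exponent of the type II error. For every sample size and every covariate distribution, with no moment assumption, this error is at most $Ce^{-nK/v}$. Here $C=v$ for the usual power divergences, and the factor $1/v$ cannot be improved. For covariates with regular exponential or heavier tails we find the exact exponent, which depends on both the divergence and the level. In particular, the empirical likelihood ratio test is not Hodges--Lehmann optimal in general. With two Student covariates and level $0.05$, its efficiency tends to about $0.32$ along suitable alternatives approaching the null hypothesis, although its Pitman efficiency is one. For light tails, including Gaussian designs, we obtain an asymptotic equivalent of the type II error with an explicit constant.
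\end{abstract}

\section{Introduction}

Empirical likelihood \cite{owe90,qila94} tests an estimating equation by reweighting the sample until the equation holds, and then measuring how far the weights have moved. Measuring this displacement with a phi-divergence gives the empirical phi-divergence test statistics \cite{bamapa15}, among which is the empirical likelihood ratio test (ELRT).

Felipe, Garc\'{\i}a-Segador, Mart\'{\i}n, Miranda and Pardo \cite{fel21} studied these statistics in the logistic regression model. They obtained a common chi-square limit under the null hypothesis. From a normal approximation at a fixed alternative they derived consistency and a sample size formula, and they expected only small differences in power between divergences. Their approximation presupposes a solution of the population equation for the Lagrange multiplier, whereas the multiplier can degenerate when the estimating function is unbounded \cite{ghch19}. Moreover, it is evaluated at a distance of order $\sqrt n$ from the centre of the normal law, where a central limit theorem gives no relative accuracy. So the following question remains: how small is the probability of accepting a false hypothesis, and how does it depend on the divergence?

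Let us set up the problem. We observe independent copies $(\X_i,Y_i)$, $i=1,\dots,n$, of $(\X,Y)\in\R^q\times\{0,1\}$, where
\[
\Pr(Y=1\mid \X)=\pi(\X^T\bb),\qquad \pi(x)=\frac{e^x}{1+e^x}.
\]
An intercept is a constant coordinate of $\X$. We test $H_0:\bb=\bb_0$, the law of $\X$ being unknown. Throughout, $P$ and $E$ refer to a true value $\bb^*\ne\bb_0$, and the only standing assumption is identifiability.

\begin{itemize}
\item {\bf C1}. $P(\bu^T\X=0)<1$ for every $\bu\neq\zero$.
\end{itemize}

We write $|\cdot|$ for the Euclidean norm, $x_\pm=\max(\pm x,0)$, and
\[
\pi_0=\pi(\X^T\bb_0),\qquad \g=\X(Y-\pi_0),\qquad \bd=\bb^*-\bb_0,\qquad W=\bd^T\g .
\]
The empirical likelihood weights, multiplied by $n$, are the numbers $w_i$ that maximize $\prod_i w_i$ subject to
\begin{equation}\label{cons}
w_i>0,\qquad \sum_{i=1}^n w_i=n,\qquad \sum_{i=1}^n w_i\g_i=\zero .
\end{equation}
If the concave function $G(\bt)=\sum_i\log(1+\bt^T\g_i)$, taken as $-\infty$ unless all $1+\bt^T\g_i>0$, has a stationary point $\bt$, then $w_i=(1+\bt^T\g_i)^{-1}$ (see \cite{owe90}). Let $\Phi$ be the class of twice differentiable convex functions on $(0,\infty)$ with $\phi(1)=\phi'(1)=0<\phi''(1)$. For $\phi\in\Phi$, the statistic of \cite{fel21} is
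\[
T_n^\phi=\sum_{i=1}^n\rho(w_i),\qquad \rho(w)=\frac{2w\,\phi(1/w)}{\phi''(1)},
\]
and we put $T_n^\phi=\infty$ if \eqref{cons} has no solution. The function $\rho$ is convex, and $\rho(w)\sim(w-1)^2$ as $w\to1$. The power divergences \cite{crre84} are given by $\phi_a''(x)=x^{a-1}$, that is, $\rho''(w)=2w^{-a-2}$. The ELRT is the case $a=0$. We fix a critical value $c>0$, in practice $c=\chi^2_{q,1-\alpha}$, and study the type II error
\[
b_n=P(T_n^\phi\le c).
\]

Comparing tests of fixed level through the exponent $\lim -n^{-1}\log b_n$ goes back to Hodges and Lehmann \cite{hole56}. The closest earlier work is that of Canay and Otsu \cite{caot12}. They proved, under conditions that make the moment function bounded, that the ELRT and the generalized empirical likelihood tests all attain the optimal exponent, and they took this as evidence that the criterion is a weak one. The optimality results in \cite{kit01,kisash12} concern another regime, in which the level decreases exponentially, and the power comparisons in \cite{bra03} concern contiguous alternatives. Ghosh and Chaudhuri \cite{ghch19} found the typical size of the ELRT at a fixed alternative for an unbounded scalar estimating function, while $b_n$ depends on its atypically small values. It is also well known that one outlier can stretch an empirical likelihood interval \cite{tszh01}. We show that this effect can determine the exponent, and we compute by how much. To our knowledge, the exponent has not been found before in any case where it is not the optimal one.

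Section 2 contains a bound valid for every sample size (Theorem \ref{finite}), a criterion for optimality (Theorem \ref{criterion}), the exact exponent and its local limit (Theorems \ref{exact} and \ref{local}), and an asymptotic equivalent of $b_n$ (Theorem \ref{sharp}). Section 3 applies these results to the power divergences, and Section 4 gives some conclusions.

\section{Power function at a fixed alternative}

Let $\kl(r,s)=r\log\frac rs+(1-r)\log\frac{1-r}{1-s}$, and define
\[
k(\bm x)=\kl\big(\pi(\bm x^T\bb_0),\pi(\bm x^T\bb^*)\big),\qquad
K=-\log E\,e^{-k(\X)},\qquad \Lambda(\bth)=\log E\,e^{\bth^T\g}.
\]
By {\bf C1}, $0<K<\infty$. The function $\Lambda$ is convex and lower semicontinuous, with values in $(-\infty,\infty]$. Our first lemma shows that $K$ is the benchmark. Its part (c) is Stein's lemma (see \cite{deze98}).

\begin{lemma}\label{tilt}
\begin{itemize}
\item[(a)] $dQ=e^{K-W}dP$ is a probability under which $H_0$ holds. The law of $\X$ under $Q$ has density $e^{K-k}$ with respect to its law under $P$.
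\item[(b)] $\Lambda(\bth)\ge-K$, with equality if and only if $\bth=-\bd$.
\item[(c)] A test with asymptotic level less than one under $Q$ has type II error at least $e^{-nK-o(n)}$.
\item[(d)] The parametric likelihood ratio test with critical value $c$ has type II error at most $e^{-nK+o(n)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\psi(x)=\log(1+e^x)$ and
\[
k_s(\bm x)=\psi(\bm x^T\bb_0+s\bm x^T\bd)-\psi(\bm x^T\bb_0)-s\,\pi(\bm x^T\bb_0)\bm x^T\bd ,
\]
so that $k_1=k$. Given $\X$, the log-likelihood ratio of $\bb_0+s\bd$ to $\bb_0$ is $sW-k_s(\X)$. The factorization $e^{K-W}=e^{K-k(\X)}e^{k(\X)-W}$ now gives (a). Next,
$\Lambda(\bth)=-K+\log E_Qe^{(\bth+\bd)^T\g}$ and $E_Q[\g\mid\X]=\zero$. Hence (b) follows from the conditional Jensen inequality and {\bf C1}.

Since $E_Qe^W<\infty$ and $E_Q[W\mid\X]=0$, the variable $W$ is $Q$-integrable with mean zero. The type II error equals $e^{-nK}E_Q[e^{\sum W_i};\text{accept}]$, so (c) follows from the law of large numbers.

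If the parametric test accepts, then $\sum_i\{sW_i-k_s(\X_i)\}\le c/2$ for every $0<s<1$. By Markov's inequality, this has probability at most $e^{c/(2s)}(Ee^{-k(\X)+k_s(\X)/s})^n$. By convexity, $k\ge k_s/s\downarrow0$ as $s\downarrow0$, and dominated convergence gives (d).
\end{proof}

The divergence and the level will enter the exponent through a single number.

\begin{definition}
The maximal weight of the test is the unique solution $v=v(\phi,c)$ in $(1,\infty)$ of the equation $\rho(v)=c$.
\end{definition}

As $\rho\ge0$, the inequality $T_n^\phi\le c$ implies $w_i\le v$ for every $i$.

\subsection{A bound for every sample size}

\begin{theorem}\label{finite}
Let $\phi\in\Phi$. There is a constant $C$, depending only on $\phi$ and $c$, such that
\[
b_n\le C\,e^{-nK/v}
\]
for all $n$, $q$, $\bb_0$, $\bb^*$ and all laws of $\X$. For $\phi=\phi_a$ with $a\ge-1$, we can take $C=v$.
\end{theorem}

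\begin{proof}
Put $\kappa(w)=\kl(w/v,1/v)$ and
\[
C=\exp\Big\{c\sup_{0<w\le v,\ w\ne1}\frac{\kappa(w)}{\rho(w)}\Big\}.
\]
This is finite, because $\kappa$ is bounded and is $O((w-1)^2)$ near $1$. Let $Z_i=K-W_i$, so that $Ee^{Z_i}=1$ by Lemma \ref{tilt}. Jensen's inequality gives
\[
rz\le\log(1-s+se^z)+\kl(r,s),\qquad 0\le r\le1,\quad 0<s<1,\quad z\in\R.
\]
If $T_n^\phi\le c$, we may take $r=w_i/v$ and $s=1/v$. Using \eqref{cons}, we obtain
\[
\frac{nK}v=\sum_{i=1}^n\frac{w_i}{v}Z_i\le\log\prod_{i=1}^n\Big(1-\frac1v+\frac{e^{Z_i}}v\Big)+\log C .
\]
The product has mean one, and Markov's inequality proves the bound.

Now let $\phi=\phi_a$ with $a\ge-1$. Then $R(x)=\kappa''(x)/\rho''(x)=x^{a+1}/\{2(v-x)\}$ is increasing on $(0,v)$. By Taylor's formula, $\kappa(w)/\rho(w)$ is the average of $R$ over the interval between $1$ and $w$, with weight $|w-x|\rho''(x)\,dx$. For $w<1$ this average is at most $R(1)\le\kappa(v)/\rho(v)$. For $1<w<v$ it is again at most $\kappa(v)/\rho(v)$, because the ratio of weights $(w-x)_+/(v-x)$ is nonincreasing on $(1,v)$. Finally, $\kappa(v)=\log v$ and $\rho(v)=c$, so $C=v$.
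\end{proof}

Thus every test in the family is exponentially consistent under {\bf C1} alone. A prescribed power $\Pi^*<1$ is guaranteed, with no approximation, as soon as
\[
n\ge\frac vK\log\frac{C}{1-\Pi^*}.
\]

\subsection{Exponent of the type II error}

We need an upper and a lower estimate.

\begin{lemma}\label{upper}
If $\Lambda(v\bth)<\infty$, then $\limsup n^{-1}\log b_n\le\Lambda(\bth)$.
\end{lemma}

\begin{proof}
For $\lambda>0$ let $h_\lambda(x)=\sup_{0<w\le v}\{(w-1)x-\rho(w)/\lambda\}$. Then
\begin{equation}\label{hbound}
0\le h_\lambda(x)\le\max\{(v-1)x,-x\},
\end{equation}
and $h_\lambda(x)\downarrow0$ as $\lambda\downarrow0$. Put $U=\bth^T\g$. If $T_n^\phi\le c$, then \eqref{cons} gives
\begin{equation}\label{young}
-\sum_{i=1}^nU_i=\sum_{i=1}^n(w_i-1)U_i\le\frac c\lambda+\sum_{i=1}^nh_\lambda(U_i).
\end{equation}
Therefore $b_n\le e^{c/\lambda}(Ee^{U+h_\lambda(U)})^n$. Let $n\to\infty$ and then $\lambda\downarrow0$. Dominated convergence applies because $U+h_\lambda(U)\le vU_+$.
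\end{proof}

Let $I(\m)=\sup_{\bth}\{\bth^T\m-\Lambda(\bth)\}$, and let $\mathcal M$ be the interior of the convex hull of the support of $\g$. The convex function $I$ is finite and continuous on $\mathcal M$, and infinite outside its closure. By {\bf C1}, $\bu^T\g$ takes both signs for every $\bu\ne\zero$, so $\zero\in\mathcal M$. Lemma \ref{tilt}(b) says that $I(\zero)=K$ and that $-\bd$ is the only subgradient of $I$ at $\zero$. Hence \cite[Theorems 23.5 and 25.1]{roc70}
\begin{equation}\label{Idiff}
I(\m)=K-\bd^T\m+o(|\m|),\qquad \m\to\zero .
\end{equation}

The next lemma describes two ways of accepting. The sample mean may be close to zero, or it may be balanced by one observation of size of order $n$ whose weight is $w<v$.

\begin{lemma}\label{lower}
\begin{itemize}
\item[(a)] $b_n\ge e^{-nK-o(n)}$.
\item[(b)] If $1<w<v$ and $\mathcal C\subset\mathcal M\setminus\{\zero\}$ is compact and nonempty, then
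\[
b_{n+1}\ge P(-w\g/n\in\mathcal C)\,\exp\Big\{-n\max_{\mathcal C}I-o(n)\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
We truncate and tilt as in the proof of Cram\'er's theorem \cite{deze98}. Let $\Lambda_L(\bth)=\log E[e^{\bth^T\g};|\g|\le L]$. For large $L$, the set $\mathcal C\cup\{\zero\}$ is interior to the convex hull of the support of the truncated law. For $\m$ in this set, $\bth^T\m-\Lambda_L(\bth)$ has compact upper level sets and a unique maximizer $\bth_{\m}$, which is continuous in $\m$. By monotone convergence and compactness, its maximum $I_L(\m)$ decreases to $I(\m)$ as $L\to\infty$. The convergence is uniform by Dini's theorem. So it suffices to prove the bounds with $I_L$ in place of $I$, for a fixed large $L$. All estimates below are uniform in $\m$.

Under the law with $P$-density $\exp\{\bth_{\m}^T\g-\Lambda_L(\bth_{\m})\}1\{|\g|\le L\}$, the vector $\g$ has mean $\m$, and its second moment matrix is at least $8\eta\bm I_q$ for some $\eta>0$. Given $\varepsilon>0$, let $A_{\m}$ be the event
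\[
\max_{i\le n}|\g_i|\le L,\qquad\Big|\sum_{i=1}^n\g_i-n\m\Big|\le\varepsilon\sqrt n,\qquad\sum_{i=1}^n\g_i\g_i^T\ge4\eta n\bm I_q .
\]
By the central limit theorem for triangular arrays and Chebyshev's inequality, the tilted probability of $A_{\m}$ is bounded away from zero for large $n$. Consequently,
\begin{equation}\label{Am}
P(A_{\m})\ge\exp\{-nI_L(\m)-O(\sqrt n)\}.
\end{equation}

Suppose that $\m\in\mathcal C$, that $A_{\m}$ occurs and that $\g_{n+1}=-n\m/w$. We claim that $T_{n+1}^\phi\le c$ if $\varepsilon$ is small and $n$ is large. Put $\bm d=\sum_{i\le n}\g_i+w\g_{n+1}$, so that $|\bm d|\le\varepsilon\sqrt n$, and $\ell=w-1-\log w$. For the last observation we use $\log(1+x)\le wx+\ell$, which is an equality at $x=1/w-1$. For the others we use
\begin{equation}\label{log}
x-x^2\le\log(1+x)\le x-x^2/4,\qquad|x|\le1/2 .
\end{equation}
The function $G$ of the $n+1$ observations then satisfies
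\[
G(\bt)\le\ell+\varepsilon\sqrt n\,|\bt|-\eta n|\bt|^2=\ell-\frac{2\varepsilon^2}{\eta}\qquad\text{on the sphere }|\bt|=\frac{2\varepsilon}{\eta\sqrt n}.
\]
On the other hand, $\bt_0=(1/w-1)\g_{n+1}/|\g_{n+1}|^2$ is $O(n^{-1})$, and
\[
G(\bt_0)=\ell+\bt_0^T\bm d+O(n|\bt_0|^2)=\ell+O(n^{-1/2}).
\]
So $G$ has a stationary point inside the sphere. It follows that $|w_i-1|\le C_1\varepsilon/\sqrt n$ for $i\le n$, with $C_1$ independent of $\varepsilon$. By \eqref{cons},
\[
(w_{n+1}-w)\g_{n+1}=-\bm d-\sum_{i=1}^n(w_i-1)\g_i=O(\sqrt n),
\]
and hence $w_{n+1}=w+O(n^{-1/2})$. Thus $T_{n+1}^\phi\le\rho(w)+C_1^2\varepsilon^2+o(1)$. Since $\rho(w)<c$, the claim holds. Conditioning on $\g_{n+1}$ and using \eqref{Am} proves (b).

For (a), take $\m=\zero$, omit the last observation, and repeat the argument with $\ell=0$ and $\bt_0=\zero$.
\end{proof}

We can now decide when the test is optimal.

\begin{theorem}\label{criterion}
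Let $\phi\in\Phi$. If
\begin{equation}\label{crit}
E\,e^{-sW}<\infty\quad\text{for all }0<s<v,
\end{equation}
then $-n^{-1}\log b_n\to K$. When $Ee^{\varepsilon|\X|}<\infty$ for some $\varepsilon>0$, condition \eqref{crit} is also necessary for this convergence.
\end{theorem}

\begin{proof}
Assume \eqref{crit}. For $0<s<1$, Lemma \ref{upper} applies to $\bth=-s\bd$, and $\Lambda(-s\bd)\le-sK$ by convexity. Let $s\uparrow1$ and use Lemma \ref{lower}(a).

Conversely, suppose that $Ee^{-sW}=\infty$ for some $0<s<v$. Then $s>1$, since $Ee^{-W}<\infty$. The series $\sum_je^{sj}P(-W\ge j)$ diverges, so $P(-W\ge j)\ge2j^{-2}e^{-sj}$ for infinitely many integers $j$. As $|\g|\le|\X|$, there is $C_1$ such that $P(|\g|>C_1j)\le e^{-vj}$ for large $j$. Hence
\[
P(-W\ge j,\ |\g|\le C_1j)\ge j^{-2}e^{-sj}\quad\text{for infinitely many }j.
\]
Choose $w\in(s,v)$ and a large integer $M$. Apply Lemma \ref{lower}(b) along $n=Mj$, with
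\[
\mathcal C=\{\m:\ \bd^T\m\ge w/M,\ |\m|\le C_1w/M\}.
\]
By \eqref{Idiff}, $\max_{\mathcal C}I\le K-w/M+o(1/M)$ as $M\to\infty$. Therefore
\[
\limsup_{n\to\infty} \frac1n\log b_n\ge-K+\frac{w-s}M-o\Big(\frac1M\Big),
\]
which exceeds $-K$ for large $M$.
\end{proof}

To compute the exponent when optimality fails, we need some regularity of the tails. Let $B$ be the closure of the symmetric convex set $\{\bu:Ee^{|\bu^T\X|}<\infty\}$, and let $N(\bz)=\sup_{\bu\in B}\bu^T\bz$. The set $B$ is the sum of a linear subspace and a compact set, and $N$ is a seminorm on the linear subspace where it is finite. Since $\zero$ is in the relative interior of $B$,
\begin{equation}\label{ri}
Ee^{s|\bu^T\X|}<\infty\qquad\text{for }\bu\in B,\ 0<s<1 .
\end{equation}
We consider the following conditions.

\begin{itemize}
\item {\bf C2}. $\liminf n^{-1}\log P(|\X/n-\bz|<\varepsilon)\ge-N(\bz)$ for all $\bz\in\R^q$ and $\varepsilon>0$.
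\item {\bf C3}. Either (i) $N(\bz)<\infty$ for some $\bz$ with $\bz^T\bb_0\ne0$, and then we set $r=1$; or (ii) $\pi_0$ is almost surely constant, and then we set $r=\max(\pi_0,1-\pi_0)$.
\end{itemize}

For example, let $\X$ consist of bounded coordinates and a block $\bm Z$ with density $\exp\{-N_0(\bz)+o(|\bz|)\}$ as $|\bz|\to\infty$. Then {\bf C2} holds if $N_0$ is a norm, as for independent Laplace or logistic coordinates, or if $N_0=0$, as for Student laws. Case (i) of {\bf C3} says that some coefficient of $\bm Z$ is nonzero under $H_0$. Case (ii) is the hypothesis that the covariates have no effect.

\begin{theorem}\label{exact}
Assume {\bf C2} and {\bf C3}, and let
\[
D=\big\{(\bu-\mu\bb^*+\nu\bb_0)/r:\ \bu\in B,\ 0\le\mu\le1,\ \nu\ge0\big\}.
\]
Then, for every $\phi\in\Phi$,
\[
\lim_{n\to\infty}-\frac1n\log b_n=\mathcal E(v):=-\min_{\bth\in D/v}\Lambda(\bth).
\]
\end{theorem}

\begin{proof}
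Let $S=2Y-1$. Then $\g=S\X\,\pi(-S\X^T\bb_0)$, the last factor is at most $r$, and the observed sign $S$ has conditional probability $\pi(S\X^T\bb^*)$. Let $\bth=(\bu-\mu\bb^*+\nu\bb_0)/r\in D$. As $x\pi(-x)\le1$ and $e^{x}\pi(-x)\le1$ for all $x$, we have
\begin{equation}\label{dom}
\bth^T\g\le|\bu^T\X|+(S\X^T\bb^*)_-+\nu/r,\qquad E\big[e^{(S\X^T\bb^*)_-}\mid\X\big]\le2 .
\end{equation}
By \eqref{ri}, $\Lambda$ is finite on $sD$ for $0<s<1$. Thus, for $\bth\in D/v$, Lemma \ref{upper} gives $\limsup n^{-1}\log b_n\le\Lambda(s\bth)\le s\Lambda(\bth)$. Letting $s\uparrow1$ proves the upper bound on $b_n$.

The convex set $D$ is closed, being the sum of a compact set and a polyhedral cone. Its support function is
\[
J(\bz)=\begin{cases}\{N(\bz)+(\bz^T\bb^*)_-\}/r,&\bz^T\bb_0\le0,\\ \infty,&\bz^T\bb_0>0.\end{cases}
\]
We claim that, for all $\bz$ with $J(\bz)<\infty$ and all $\varepsilon>0$,
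\begin{equation}\label{tail}
\liminf_{n\to\infty}\frac1n\log P(|\g/n-\bz|<\varepsilon)\ge-J(\bz).
\end{equation}
In case (i), a small displacement of $\bz$ within $\{N<\infty\}$, where $N$ is continuous, lets us suppose $\bz^T\bb_0<0$, and we put $S_0=1$. In case (ii), let $S_0$ be a value of $S$ for which $|Y-\pi_0|=r$. In both cases, for small $\varepsilon'$ and large $n$, the event
\[
S=S_0,\qquad|\X/n-S_0\bz/r|<\varepsilon'
\]
implies $|\g/n-\bz|<\varepsilon$. By {\bf C2} and the inequality $\pi(x)\ge e^{-x_-}/2$, its probability is at least $\exp\{-nJ(\bz)-n\varepsilon'|\bb^*|-o(n)\}$. This proves \eqref{tail}.

Now take $\m\ne\zero$ with $I(\m)+J(-\m/v)<\infty$, and $1/v<s<1$. Then $s\m\in\mathcal M\setminus\{\zero\}$. Apply Lemma \ref{lower}(b) with $w=sv$ and with $\mathcal C$ a small closed ball centred at $s\m$. Using \eqref{tail} and shrinking the ball, we get
\[
\liminf_{n\to\infty} \frac1n\log b_n\ge-I(s\m)-J(-\m/v).
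\]
Since $I(s\m)\le sI(\m)+(1-s)K$, the same bound holds with $s=1$. By Lemma \ref{lower}(a) it also holds for $\m=\zero$. Finally, $I$ is finite near $\zero$ and $J(\zero)=0$, so Fenchel's duality theorem \cite[Theorem 31.1]{roc70} applies. It gives
\[
\inf_{\m}\{I(\m)+J(-\m/v)\}=\max_{\bth\in D/v}\{-\Lambda(\bth)\},
\]
the maximum being attained.
\end{proof}

By Lemma \ref{tilt}, the ratio $\mathcal E(v)/K$ is the Hodges--Lehmann efficiency of the test.

\begin{corollary}\label{cor}
Assume {\bf C2} and {\bf C3}.
\begin{itemize}
\item[(a)] $\mathcal E(v)=K$ if and only if $-v\bd\in D$.
\item[(b)] If $1<v<v'$ and $\mathcal E(v')<K$, then $\mathcal E(v)>\mathcal E(v')$.
\item[(c)] For every $q$, the infimum of $\mathcal E(v)/K$ over $\bb_0$, $\bb^*$ and the law of $\X$ is $1/v$. Hence the exponent in Theorem \ref{finite} cannot be improved.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Lemma \ref{tilt}(b). For (b), let $\bth$ minimize $\Lambda$ on $D/v'$. The convex set $D$ contains $\zero$, $-\bd$ and $v'\bth$. Hence $(1-\varepsilon)\bth-\varepsilon\bd\in D/v$ whenever $(1-\varepsilon)v/v'+\varepsilon v\le1$, which is true for small $\varepsilon>0$. By convexity, $\mathcal E(v)\ge(1-\varepsilon)\mathcal E(v')+\varepsilon K$.

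For (c), Theorem \ref{finite} gives $\mathcal E(v)\ge K/v$. Let $\X$ be uniform on $\{-1,1\}^q$ with probability $1-\varepsilon$, and have a fixed multivariate Student law otherwise. Take $\bb^*=(2\Delta,0,\dots,0)^T$ and $\bb_0=\varepsilon\bb^*$. Then $B=\{\zero\}$, $r=1$ and $D=\{s\bb^*:s\ge-1\}$. The convex function $s\mapsto\Lambda(s\bb^*)$ is smallest at $s=\varepsilon-1$, so $\mathcal E(v)=-\Lambda(-\bb^*/v)$ for small $\varepsilon$. By \eqref{dom}, the Student component contributes at most $2\varepsilon$ to $e^{\Lambda(-\bb^*/v)}$. It contributes at most $\varepsilon$ to $e^{-K}$. Therefore, as $\varepsilon\to0$,
\[
\frac{\mathcal E(v)}K\longrightarrow1-\frac{\log\cosh\{(1-1/v)\Delta\}}{\log\cosh\Delta},
\]
and this tends to $1/v$ as $\Delta\to\infty$.
\end{proof}

For heavy tails the loss persists arbitrarily close to the null hypothesis. In the next theorem $B$ is a linear subspace, as happens in the example after {\bf C3} when $N_0=0$. We use the information inner product $\langle\bu,\bz\rangle=E[\pi_0(1-\pi_0)\,\bu^T\X\,\bz^T\X]$ and its norm $\|\cdot\|$.

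\begin{theorem}\label{local}
Assume {\bf C2}, {\bf C3} and $E|\X|^3<\infty$, and suppose that $B$ is a linear subspace. Let $\bh\ne\zero$, $\mathcal A=B+\R\bb_0$ and $\sin\vartheta=\min_{\bz\in\mathcal A}\|\bh-\bz\|/\|\bh\|$. For $\bb^*=\bb_0+\varepsilon\bh$,
\[
\lim_{\varepsilon\downarrow0}\frac{\mathcal E(v)}{K}=1-\Big(1-\frac1{rv}\Big)_+^2\sin^2\vartheta .
\]
\end{theorem}

\begin{proof}
Since $k(\X)\le\varepsilon^2(\bh^T\X)^2/8$, dominated convergence gives $K\sim\varepsilon^2\|\bh\|^2/2$. Define the convex function $F_\varepsilon(\bxi)=\varepsilon^{-2}(Ee^{\varepsilon\bxi^T\g}-1)$ and the set
\[
D_\varepsilon=D/(v\varepsilon)=\{\bu-\mu\bh+\nu\bb_0:\ \bu\in B,\ 0\le\mu\le1/(rv),\ \nu\ge-\mu/\varepsilon\}.
\]
Then $\mathcal E(v)=-\log(1+\varepsilon^2\min_{D_\varepsilon}F_\varepsilon)$. As $\varepsilon\downarrow0$, the sets $D_\varepsilon$ increase to a dense subset of the closed set $D_0=\mathcal A-[0,1/(rv)]\bh$. Put $F(\bxi)=\langle\bxi,\bh\rangle+\|\bxi\|^2/2$ and write
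\[
F_\varepsilon(\bxi)=\varepsilon^{-1}E[\bxi^T\g]+\varepsilon^{-2}E\big[e^{\varepsilon\bxi^T\g}-1-\varepsilon\bxi^T\g\big].
\]
The first term tends to $\langle\bxi,\bh\rangle$. In the second, the conditional expectation given $\X$ is nonnegative and, with the factor $\varepsilon^{-2}$, tends to $\pi_0(1-\pi_0)(\bxi^T\X)^2/2$. Both limits are locally uniform in $\bxi$. By Fatou's lemma, $\liminf F_\varepsilon(\bxi_\varepsilon)\ge F(\bxi)$ whenever $\bxi_\varepsilon\to\bxi$. In particular, for small $\varepsilon$, we have $F_\varepsilon>0=F_\varepsilon(\zero)$ on a fixed large sphere. By convexity the minimizers on $D_\varepsilon$ stay bounded, and so $\liminf\min_{D_\varepsilon}F_\varepsilon\ge\min_{D_0}F$.

Next, fix $\bxi=\bu-\mu\bh+\nu\bb_0\in D_0$ with $\mu>0$. For small $\varepsilon$ it belongs to $D_\varepsilon$, and $\varepsilon\bxi=\varepsilon\bu-\mu\bb^*+(\mu+\varepsilon\nu)\bb_0$. By \eqref{dom} and the inequality $e^x-1-x\le x^2e^{x_+}$, the rescaled conditional expectation above is at most a constant times $|\X|^2e^{|\bu^T\X|}$. This is integrable by H\"older's inequality and \eqref{ri}, since all multiples of $\bu$ lie in $B$. Hence $F_\varepsilon(\bxi)\to F(\bxi)$. We conclude that
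\[
\min_{D_\varepsilon}F_\varepsilon\longrightarrow\min_{\bxi\in D_0}\frac{\|\bxi+\bh\|^2-\|\bh\|^2}2=-\frac{\|\bh\|^2}2\Big\{1-\Big(1-\frac1{rv}\Big)_+^2\sin^2\vartheta\Big\}.\qedhere
\]
\end{proof}

Under these moment assumptions, $T_n^\phi$ and the parametric likelihood ratio statistic are both equivalent to the score statistic under $H_0$, and therefore under contiguous alternatives. So the Pitman efficiency is one, and it differs from the limit in Theorem \ref{local} whenever $rv>1$ and $\bh\notin\mathcal A$.

\subsection{An asymptotic equivalent for light tails}

When \eqref{crit} holds, the exponent does not distinguish between divergences. We now determine $b_n$ up to a factor $1+o(1)$, under the following conditions.

\begin{itemize}
\item {\bf C4}. $\X$ has moments of all orders, and $Ee^{-sW}<\infty$ for all $s$ in an open interval containing $[0,v]$.
\item {\bf C5}. $W$ is non-lattice, that is, $|Ee^{isW}|<1$ for all real $s\ne0$.
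\end{itemize}

The constant involves the following moments under the law $Q$ of Lemma \ref{tilt}:
\begin{gather*}
\sigma^2=E_QW^2,\qquad\mu_3=E_QW^3,\\
\omega^2=\operatorname{Var}_Q(W^2)-E_Q[W^2\g]^T\big(E_Q[\g\g^T]\big)^{-1}E_Q[W^2\g].
\end{gather*}
As in Bahadur and Ranga Rao \cite{bara60}, we combine a change of measure with a local limit theorem. We use a variant of Stone's theorem \cite{sto65}, proved by the usual Fourier argument. Here $\bm e_1$ is the first coordinate vector, and the variable $\bu\in\R^{q-1}$ is absent if $q=1$.

\begin{lemma}\label{llt}
For each $n$, let $\bm V_{n1},\dots,\bm V_{nn}$ be i.i.d.\ in $\R^q$, with third absolute moments bounded in $n$ and $\sqrt n\,E\bm V_{n1}\to\m$. Suppose that $\bm V_{n1}$ converges in law to a vector with covariance $\bm I_q$ and non-lattice first coordinate. Write $\sum_i\bm V_{ni}=(\sqrt{cn}+x,\ n^{1/4}\bu)$. If $F$ is Borel, almost everywhere continuous and bounded by $C_1e^{-|\cdot|/C_1}$ for some $C_1>0$, then
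\[
n^{(q+1)/4}E\,F(x,\bu)\longrightarrow(2\pi)^{-q/2}e^{-|\sqrt c\,\bm e_1-\m|^2/2}\int_{\R^q}F .
\]
\end{lemma}

\begin{proof}
First let $F$ be a Schwartz function whose Fourier transform $\hat F$ has compact support. With $\varphi_n$ the characteristic function of $\bm V_{n1}$ and $\bm s=(s_1,\bm s')$, the left side equals
\[
(2\pi)^{-q}\int\hat F(n^{-1/2}s_1,n^{-1/4}\bm s')\,e^{-i\sqrt c\,s_1}\varphi_n(\bm s/\sqrt n)^n\,d\bm s .
\]
For a small $\eta>0$ and large $n$, we have $|\varphi_n(\bm s/\sqrt n)|^n\le e^{-|\bm s|^2/4}$ when $|\bm s|\le\eta\sqrt n$. On the rest of the support, $\bm s/\sqrt n$ is within $O(n^{-1/4})$ of a compact subset of $\R\bm e_1\setminus\{\zero\}$. There $|\varphi_n|$ is bounded away from one, by locally uniform convergence and the non-lattice assumption, so this part is exponentially small. Since $\varphi_n(\bm s/\sqrt n)^n\to e^{i\bm s^T\m-|\bm s|^2/2}$, the result holds for such $F$.

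These bounds are unchanged when $F$ is translated. Taking $F\ge0$ with $F\ge1$ on the unit cube, we see that the laws of $(x,\bu)$, multiplied by $n^{(q+1)/4}$, give uniformly bounded mass to all unit cubes. Every vague limit of these measures agrees with the stated multiple of Lebesgue measure on a dense subset of the Schwartz space, and hence equals it. Vague convergence and the bound on cubes give the general case.
\end{proof}

\begin{theorem}\label{sharp}
Assume {\bf C4} and {\bf C5}. Let $\phi\in\Phi$ be four times continuously differentiable near $1$, and put $a=1+\phi'''(1)/\phi''(1)$. Then
\[
b_n\sim C_\phi\,n^{-(q+1)/4}\exp\big\{-nK+\sigma\sqrt{cn}\big\},
\]
where
\[
C_\phi=\frac{c^{(q-1)/4}}{\sqrt{2\pi}\,\sigma^{(q+1)/2}}\exp\Big\{-\frac c2+\frac{c\,\omega^2}{8\sigma^2}+\frac{(1-a)\,c\,\mu_3}{6\sigma^2}\Big\}.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{tilt}(a), $\g$ has moments of all orders under $Q$, and it is centred. The statistic is invariant under invertible linear maps of $\g$. We may therefore suppose that $E_Q[\g\g^T]=\bm I_q$ and that the first coordinate of $\g$ is $\xi=W/\sigma$. This coordinate is non-lattice under $Q$, since $P$ and $Q$ are equivalent. Let $m_j=E_Q\xi^j$, let $\bm\Gamma(\bz)=E_Q[\g(\bz^T\g)^2]$ for $\bz\in\R^q$, and put
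\begin{gather*}
\by=n^{-1/2}\sum_{i=1}^n\g_i,\qquad\bm A=n^{-1/2}\sum_{i=1}^n(\g_i\g_i^T-\bm I_q),\\
x=\sqrt n(y_1-\sqrt c),\qquad\bu=n^{1/4}(y_2,\dots,y_q).
\end{gather*}
Then
\begin{equation}\label{change}
b_n=e^{-nK+\sigma\sqrt{cn}}\,H_n,\qquad H_n=E_Q[e^{\sigma x};T_n^\phi\le c].
\end{equation}

\emph{Step 1: a moment bound.} We use \eqref{young} with $U=-W$ and $\lambda=2\sqrt{c/n}/\sigma$. By \eqref{hbound} and {\bf C4}, there is $p>1$ such that
\[
E_Q\big[e^{ph_\lambda(-W)};|W|>n^{1/4}\big]=O(n^{-1}).
\]
Moreover, $h_\lambda(s)=h_1(\lambda s)/\lambda$, and $h_1(s)=s^2/4+O(|s|^3)$ near zero. On $\{|W|\le n^{1/4}\}$ this gives
\[
e^{ph_\lambda(-W)}\le1+p\lambda W^2/4+O\big(\lambda^2(|W|^3+W^4)\big).
\]
Thus $E_Qe^{ph_\lambda(-W)}\le1+p\lambda\sigma^2/4+O(n^{-1})$. Since $c/\lambda+n\lambda\sigma^2/4=\sigma\sqrt{cn}$, inequality \eqref{young} yields
\begin{equation}\label{moment}
E_Q[e^{p\sigma x};T_n^\phi\le c]=O(1).
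\end{equation}

\emph{Step 2: expansion of the statistic.} Let $L=n^\varepsilon$ with $\varepsilon>0$ small. We write $O^*(n^{-s})$ for a deterministic bound $O(n^{-s}L^{j})$ in which $j$ is an absolute constant. Let $\mathcal T$ be the event $\max_i|\g_i|\le L$. Let $\mathcal G\subset\mathcal T$ be the event on which, in addition, all sample moments of $\g$ of order at most three are within $L/\sqrt n$ of their $Q$-expectations. By the inequalities of Rosenthal and Markov, $Q(\mathcal G^c)$ decreases faster than every power of $n$.

On $\mathcal G$, inequality \eqref{log} shows that $G<0=G(\zero)$ on a sphere of radius $O^*(n^{-1/2})$. Hence there is a stationary point $\bt=\bz/\sqrt n$ with $\bz=O^*(1)$, and $\max_i|\bt^T\g_i|=O^*(n^{-1/2})$. Expanding the equation $\sum_i\g_i/(1+\bt^T\g_i)=\zero$ gives
\[
\by=\bz+n^{-1/2}\{\bm A\bz-\bm\Gamma(\bz)\}+O^*(n^{-1}).
\]
As $\rho'''(1)=-2(a+2)$, we have $\rho(1/(1+s))=s^2+(a-4)s^3/3+O(s^4)$, so
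\[
T_n^\phi=|\bz|^2+n^{-1/2}\Big\{\bz^T\bm A\bz+\frac{a-4}3\bz^T\bm\Gamma(\bz)\Big\}+O^*(n^{-1}).
\]
Eliminating $\bz$, we obtain
\begin{equation}\label{expansion}
\sqrt n\,(T_n^\phi-c)=2\sqrt c\,x+|\bu|^2+\frac{x^2}{\sqrt n}-\by^T\bm A\by+\frac{a+2}3\by^T\bm\Gamma(\by)+O^*(n^{-1/2}).
\end{equation}

\emph{Step 3: the acceptance region.} Define
\[
x'=x-\frac{\sqrt c}2A_{11},\qquad R(\bu)=-\frac{|\bu|^2}{2\sqrt c}-\frac{(a+2)\,c\,m_3}6,
\]
and $\tilde H_n(\eta)=E_Q[e^{\sigma x};\ x'\le R(\bu)+\eta,\ \mathcal T]$. On $\mathcal G\cap\{x\ge-L\}$, each of the inequalities $T_n^\phi\le c$ and $x'\le R(\bu)+1$ forces $|x|+|\bu|=O^*(1)$. In that case $\by=\sqrt c\,\bm e_1+O^*(n^{-1/4})$, and \eqref{expansion} becomes
\[
\sqrt n\,(T_n^\phi-c)=2\sqrt c\,\{x'-R(\bu)\}+O^*(n^{-1/4}).
\]
We fix $\varepsilon$ so small that the last term tends to zero, and also $L^2/\sqrt n\to0$.

The event $\{x<-L\}$ contributes at most $e^{-\sigma L}$ to $H_n$ and to $\tilde H_n(\eta)$. By \eqref{moment} and H\"older's inequality, the contribution of $\mathcal G^c$ to $H_n$ is smaller than every power of $n^{-1}$. The same is true for $\tilde H_n(\eta)$ by the Cauchy--Schwarz inequality. Indeed, its integrand is $O(e^{\tau A_{11}})$ with $\tau=\sigma\sqrt c/2$, and a Taylor expansion of each of the $n$ factors shows that
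\begin{equation}\label{mgf}
E_Q[e^{sA_{11}};\mathcal T]\longrightarrow e^{s^2(m_4-1)/2}\qquad\text{for each fixed }s.
\end{equation}
Hence, for every fixed $0<\eta<1$,
\begin{equation}\label{sandwich}
\tilde H_n(-\eta)-o(n^{-(q+1)/4})\le H_n\le\tilde H_n(\eta)+o(n^{-(q+1)/4}).
\end{equation}

\emph{Step 4: the limit.} Let $Q_n$ be the law of one observation with $Q$-density proportional to $\exp\{\tau(\xi^2-1)/\sqrt n\}1\{|\g|\le L\}$. Since $e^{\sigma x}=e^{\sigma x'}e^{\tau A_{11}}$, \eqref{mgf} gives, for each real $\eta$,
\[
\tilde H_n(\eta)=\big(e^{\tau^2(m_4-1)/2}+o(1)\big)\,E_{Q_n}\big[e^{\sigma x'};\ x'\le R(\bu)+\eta\big].
\]
The vectors $\bm V_{ni}=\g_i-\frac12\sqrt{c/n}\,(\xi_i^2-1)\bm e_1$ have sum $(\sqrt{cn}+x',\ n^{1/4}\bu)$. Under $Q_n$ they satisfy the assumptions of Lemma \ref{llt} with $\m=\tau\bm\Gamma(\bm e_1)$, whose first coordinate is $\tau m_3$. We apply the lemma to $F(x',\bu)=e^{\sigma x'}1\{x'\le R(\bu)+\eta\}$, for which
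\[
\int F=\frac1\sigma\Big(\frac{2\pi\sqrt c}\sigma\Big)^{(q-1)/2}\exp\Big\{\sigma\eta-\frac{(a+2)\,\sigma c\,m_3}6\Big\}.
\]
We have $\tau\sqrt c\,m_3=\sigma cm_3/2$, $\sigma m_3=\mu_3/\sigma^2$ and $m_4-1-|\bm\Gamma(\bm e_1)|^2=\omega^2/\sigma^4$. Collecting the factors gives $n^{(q+1)/4}\tilde H_n(\eta)\to e^{\sigma\eta}C_\phi$. The result follows from \eqref{change} on letting $\eta\downarrow0$ in \eqref{sandwich}.
\end{proof}

For divergence tests of a simple hypothesis on a finite alphabet, the analogues of the terms $-nK+\sigma\sqrt{cn}$ were obtained by Harsha, Ravi and Koch \cite{harako24}. Theorem \ref{sharp} shows that in our setting the divergence first appears in the constant factor.

\section{Comparison of the power divergences}

For $\phi=\phi_a$, the number $a$ in Theorem \ref{sharp} is the index of the divergence, and
\[
\rho(w)=2\int_1^w(w-x)x^{-a-2}\,dx .
\]
For $w>1$ this is strictly decreasing in $a$, so $v$ is strictly increasing in $a$. Table \ref{tab} lists $v$ for $q=2$, at the two levels and over the range of indices simulated in \cite{fel21}. The entries are rounded solutions of $\rho(v)=\chi^2_{2,1-\alpha}$ and involve no simulation.

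\begin{table}[ht]
\centering
\begin{tabular}{|c|c|ccccccc|}
\hline
 & $a$ & $-1$ & $-1/2$ & $0$ & $2/3$ & $1$ & $3/2$ & $3$\\
\hline
$\alpha=0.10$ & $v$ & 3.82 & 4.30 & 4.89 & 5.88 & 6.45 & 7.39 & 10.54\\
 & $(2v-1)/v^2$ & 0.45 & 0.41 & 0.37 & 0.31 & 0.29 & 0.25 & 0.18\\
\hline
$\alpha=0.05$ & $v$ & 4.32 & 4.95 & 5.74 & 7.09 & 7.86 & 9.13 & 13.32\\
 & $(2v-1)/v^2$ & 0.41 & 0.36 & 0.32 & 0.26 & 0.24 & 0.21 & 0.14\\
\hline
\end{tabular}
\caption{Maximal weight for $q=2$, and the local efficiency of Theorem \ref{local} when $r=1$ and $\sin\vartheta=1$.}
\label{tab}
\end{table}

Consider first the design of \cite{fel21}, where $\X=(1,Z)^T$ with $Z$ standard normal, and the slope $s_0$ under $H_0$ is positive. Conditions {\bf C4} and {\bf C5} hold for every alternative and every $v$. By Theorem \ref{sharp},
\[
\frac{P(T_n^{\phi_a}\le c)}{P(T_n^{\phi_0}\le c)}\longrightarrow\exp\Big\{-\frac{a\,c\,\mu_3}{6\sigma^2}\Big\},\qquad
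\mu_3=E_Q\big[(\bd^T\X)^3\pi_0(1-\pi_0)(1-2\pi_0)\big].
\]
Suppose that the intercept is zero, as in their Model 1, and that only the slope changes, to $s^*$. Then $\mu_3$ has the sign of $s_0-s^*$. For large $n$, a positive index is therefore more powerful than the ELRT against a smaller slope, and less powerful against a larger one.

Now let $Z$ have a Student law, with any number of degrees of freedom, and let $s_0,s^*>0$. Then $D=\R\times[-s^*,\infty)$. By Corollary \ref{cor}(a), the test is optimal if and only if
\[
\frac{s^*}{s_0}\le\frac v{v-1}.
\]
At level $0.05$ this threshold is $1.21$ for the ELRT and $1.15$ for $a=1$. Beyond the second threshold, the ratio of the type II error for $a=1$ to that of the ELRT grows exponentially in $n$, by Corollary \ref{cor}(b).

Finally, let $\X$ be bivariate Student with more than three degrees of freedom, without intercept, and let $\bb_0\ne\zero$. If $\langle\bh,\bb_0\rangle=0$, the limiting efficiency in Theorem \ref{local} is $(2v-1)/v^2$. For the ELRT at level $0.05$ it is about $0.32$.

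\section{Conclusions}

In logistic regression, the type II error of an empirical phi-divergence test always lies between $e^{-nK-o(n)}$ and $Ce^{-nK/v}$, and neither exponent can be improved. For light-tailed covariates all divergences attain the optimal exponent, and their errors differ by an explicit constant factor. For exponential or heavier tails, the likeliest route to a false acceptance can be a single remote observation that receives the weight $v/n$. The exponent then decreases strictly with $v$. The indices between $2/3$ and $3/2$, which gave the best coverage in the simulations of \cite{fel21}, have a larger $v$ than the ELRT and so are less efficient in this regime.

We have treated a simple null hypothesis, and the exact exponent in the non-optimal case requires {\bf C2} and {\bf C3}. Its value for irregular tails, where several remote observations may be needed, and for composite hypotheses is not determined here.

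\begin{thebibliography}{99}

\bibitem{bara60}
R.R. Bahadur and R.~Ranga Rao.
\newblock On deviations of the sample mean.
\newblock {\em Annals of Mathematical Statistics}, 31:1015--1027, 1960.

\bibitem{bamapa15}
N.~Balakrishnan, N.~Mart\'{\i}n, and L.~Pardo.
\newblock Empirical phi-divergence test statistics for testing simple and composite null hypotheses.
\newblock {\em Statistics}, 49:951--977, 2015.

\bibitem{bra03}
F.~Bravo.
\newblock Second-order power comparisons for a class of nonparametric likelihood-based tests.
\newblock {\em Biometrika}, 90:881--890, 2003.

\bibitem{caot12}
I.A. Canay and T.~Otsu.
\newblock Hodges--Lehmann optimality for testing moment conditions.
\newblock {\em Journal of Econometrics}, 171:45--53, 2012.

\bibitem{crre84}
N.~Cressie and T.R.C. Read.
\newblock Multinomial goodness-of-fit tests.
\newblock {\em Journal of the Royal Statistical Society Series B}, 46:440--464, 1984.

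\bibitem{deze98}
A.~Dembo and O.~Zeitouni.
\newblock {\em Large Deviations Techniques and Applications}.
\newblock Springer, New York, second edition, 1998.

\bibitem{fel21}
A.~Felipe, P.~Garc\'{\i}a-Segador, N.~Mart\'{\i}n, P.~Miranda, and L.~Pardo.
\newblock Empirical phi-divergence test statistics in the logistic regression model.
\newblock arXiv:2112.01636, 2021.

\bibitem{ghch19}
S.~Ghosh and S.~Chaudhuri.
\newblock Maximum likelihood under constraints: degeneracies and random critical points.
\newblock arXiv:1910.01396, 2019.

\bibitem{harako24}
K.V. Harsha, J.~Ravi, and T.~Koch.
\newblock On the second-order asymptotics of the Hoeffding test and other divergence tests.
\newblock Preprint, 2024.

\bibitem{hole56}
J.L. Hodges and E.L. Lehmann.
\newblock The efficiency of some nonparametric competitors of the $t$-test.
\newblock {\em Annals of Mathematical Statistics}, 27:324--335, 1956.

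\bibitem{kit01}
Y.~Kitamura.
\newblock Asymptotic optimality of empirical likelihood for testing moment restrictions.
\newblock {\em Econometrica}, 69:1661--1672, 2001.

\bibitem{kisash12}
Y.~Kitamura, A.~Santos, and A.M. Shaikh.
\newblock On the asymptotic optimality of empirical likelihood for testing moment restrictions.
\newblock {\em Econometrica}, 80:413--423, 2012.

\bibitem{owe90}
A.B. Owen.
\newblock Empirical likelihood ratio confidence regions.
\newblock {\em Annals of Statistics}, 18:90--120, 1990.

\bibitem{qila94}
J.~Qin and J.~Lawless.
\newblock Empirical likelihood and general estimating equations.
\newblock {\em Annals of Statistics}, 22:300--325, 1994.

\bibitem{roc70}
R.T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, Princeton, 1970.

\bibitem{sto65}
C.~Stone.
\newblock A local limit theorem for nonlattice multi-dimensional distribution functions.
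\newblock {\em Annals of Mathematical Statistics}, 36:546--551, 1965.

\bibitem{tszh01}
M.~Tsao and J.~Zhou.
\newblock On the robustness of empirical likelihood ratio confidence intervals for location.
\newblock {\em Canadian Journal of Statistics}, 29:129--140, 2001.

\end{thebibliography}

\end{document}
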